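# REDUCTION OF MONOTONE RECURSIVE REWARD SYSTEMS TO ADDITIVE FORM FOR SET PARTITIONING AND STANDARD-FORM LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The recurrence of dynamic programming (DP), due to Bellman [1], does not need rewards to be added. Nemhauser [20], Karp and Held [16] and Denardo [6] showed that it rests on monotonicity. Furukawa and Iwamoto [7] asked how far the principle of optimality extends. They established the deterministic and stochastic recurrences for reward systems which are recursive, monotone and Lipschitz in the future return, and they listed many such systems: recursive additive, multiplicative, maximum, minimum, power and others.

These results tell us which recurrences are valid, but not what is gained by having so many. The cost of DP lies in its number of states. Could an ingenious reward system carry part of the state inside the return, and so solve a given problem with fewer states?

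Without monotonicity it could, since one number can encode all the data read so far. Monotone operations can also be surprisingly strong. Rosenbloom [22] showed that monotone real circuits can be exponentially smaller than Boolean circuits. Jukna and Seiwert [15] showed that allowing both minimum and maximum, besides addition, speeds up DP for spanning trees exponentially.

The sharp lower bounds known to us fix the operations in advance. Jerrum and Snir [14] treated addition with one of minimum and maximum. Bounds in terms of treewidth or pathwidth, in this model and its arithmetic counterpart, are given in [17], [18] and [19]. Hertrich and Stargalla [11] have recently obtained exponential bounds when multiplication by positive constants is also allowed. For arbitrary monotone operations there are lower bounds for particular Boolean functions ([8], [21]; see [4] for matching with Boolean gates). We know of no earlier theorem which converts an arbitrary monotone recurrence into an additive one without adding states.

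We prove such theorems for two large classes of problems. Throughout, the states, actions and reward system are fixed in advance. The coefficients $x_e$ of a linear objective enter as stage-wise rewards, and the recurrence must give the exact optimal value for all $x$ in the unit cube. We assume monotonicity in these rewards as well as in the future return, whereas [7] assumes only the latter.

Section 2 treats set partitioning problems and deterministic processes in which each action reads one coefficient. **Every such process can be replaced by an additive one with no more states and no more actions, whose states are the sets remaining to be covered** (Theorem 2.1). No continuity is assumed, and returns may lie in any totally ordered set.

Section 3 treats bounded linear programs in standard form. The process may be stochastic, and either finite-stage or discounted. **Under the Lipschitz condition of [7], its reward functions can be replaced by maxima of nonnegative linear forms in the same arguments, with no new state** (Theorem 3.1). For recurrences of the form in [7], the recursive additive reward system, with stopping actions, is enough.

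Section 4 treats nonserial recurrences built from maxima and arbitrary monotone binary operations. For set partitioning they can be made additive at quasi-polynomial cost. For maximizing a sum of pairwise terms on any graph of treewidth $\tau\geq2$, with $D$ values per variable, they need at least $D^{\tau+1}$ operations. The last section gives applications to assignment, the travelling salesman and resource allocation.

The method is to compare two sets of data with the same optimal value. In one, all feasible solutions tie. In the other, the rewards outside a single solution are removed. Comparing two inputs node by node is the idea of the Karchmer–Wigderson game (see [12] for real gates). Here it recovers the structure which Jerrum and Snir read off from the monomials of a polynomial.

## 2. Deterministic case.

### 2.1. Notation and definitions.

Let $E$ and $H$ be nonempty finite sets, and let $m=|H|$. The elements of $H$ are called *rows*. To each $e\in E$ is attached a nonempty set $B_e\subset H$. A set $F\subset E$ is a *partition* if the sets $B_e$ $(e\in F)$, called its *blocks*, are disjoint and cover $H$. A union of blocks of $F$ is said to be *$F$-closed*. For a nonempty family $\mathcal F$ of partitions we consider the problem of computing

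$$f(x)=\max_{F\in\mathcal F}\sum_{e\in F}x_e,\qquad x\in X=([0,1]\cap\mathbb Q)^E. \tag{2.1}$$

When $\mathcal F$ consists of all partitions, this is the *set partitioning problem*.

A *deterministic process* is a finite acyclic directed graph, whose vertices are *states* and whose arcs are *actions*, with an initial state $s_1$. Let $A(s)$ be the set of actions at $s$. If it is empty, $s$ is *terminal*. Returns lie in a totally ordered set $\Lambda$, and each terminal state has a constant return. Each action $a$ has a next state $T(a)$, an index $e(a)\in E$, and a $\Lambda$-valued function $g_a(r;c)$ which is nondecreasing in $r$ and in $c$. The optimal returns are given by

$$u(s)=\max_{a\in A(s)}g_a\bigl(x_{e(a)};\,u(T(a))\bigr). \tag{2.2}$$

A datum may be read any number of times along a path. In an $N$-stage problem, a state is a pair consisting of a stage and a state in the usual sense.

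DEFINITION 2.1. The process *solves* (2.1) if $u(s_1)=\varphi(f(x))$ for all $x\in X$, where $\varphi$ is a fixed strictly increasing function.

DEFINITION 2.2. A *partition process* is a process whose states are subsets of $H$, with initial state $H$ and sole terminal state $\emptyset$, and whose recurrence has the form

$$u(S)=\max_{e\in A(S)}\bigl(x_e+u(S\setminus B_e)\bigr),\qquad u(\emptyset)=0,$$

where $B_e\subset S$ for all $e\in A(S)$.

The actions along any path from $H$ to $\emptyset$ form a partition.

With Section 4 in view, we prove the lemmas for a more general object.

DEFINITION 2.3. A *scheme* is a finite sequence of *nodes*, each taking values in a totally ordered set. There is a *data node* with value $x_e$ for each $e\in E$. The value of any other node is a nondecreasing function of the values of some earlier nodes, its *arguments*. If this function is the maximum, the node is a *maximum node*. The scheme *solves* (2.1) if a designated output node has the value $\varphi(f(x))$ as above.

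A process is a scheme. Its terminal states are constant nodes, its actions are nodes with two arguments, and its other states are maximum nodes.

### 2.2. Reduction to a partition process.

Fix a scheme which solves (2.1). A *box* means the set of rational points of a product of nonempty open intervals with rational end points, contained in $(0,1/m)^H$. We write $z\ll z'$ if $z_k<z'_k$ for all $k$, and $\mathbf 1_S$ for the indicator vector of $S$. For rational $z\in(0,1/m)^H$ and $F\in\mathcal F$ put

$$y_e(z)=\sum_{k\in B_e}z_k,\qquad x^F_e(z)=\begin{cases}y_e(z)&e\in F,\\0&e\notin F.\end{cases}$$

All partitions have the same weight under $y(z)$, so that

$$f(y(z))=f(x^F(z))=\sum_{k\in H}z_k. \tag{2.3}$$

Let $U_i(z)$ and $L^F_i(z)$ be the values of node $i$ on the data $y(z)$ and $x^F(z)$, respectively. Both are nondecreasing in $z$, and $L_i^F\leq U_i$.

DEFINITION 2.4. Let $\Omega$ be a box. Node $i$ is *$F$-slack* on $\Omega$ if $L_i^F(z)\leq U_i(z')$ for all $z,z'\in\Omega$. It *ignores* the row $k$ on $\Omega$ if $U_i(z)\leq U_i(z')$ whenever $z,z'\in\Omega$ and $z_l<z'_l$ for all $l\neq k$.

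These properties are finite in number and pass to sub-boxes. We fix a box $\Omega$ on which as many of them hold as possible. Then

$$\text{any of these properties which holds on a sub-box of }\Omega\text{ holds on }\Omega. \tag{2.4}$$

Call a node *$F$-tight* if it is not $F$-slack on $\Omega$. The *label* $S_i$ of node $i$ is the set of rows which it does not ignore on $\Omega$. **The label does not depend on $F$.**

The data node $e$ has label $B_e$, and it is $F$-tight exactly when $e\in F$. By (2.3), the output node has label $H$ and is $F$-tight for every $F\in\mathcal F$.

LEMMA 2.1. *Let $z,z'\in\Omega$.*

(a) *If $z_k<z'_k$ for all $k\in S_i$, then $U_i(z)\leq U_i(z')$.*

(b) *If $i$ is $F$-tight and $z\ll z'$, then $U_i(z)<L_i^F(z')$.*

PROOF. (a) Start from $z$ and take the ignored rows in turn. At the step for $k$, replace the $k$-th coordinate by a value below $z'_k$ in the $k$-th interval of $\Omega$, and raise all the other coordinates slightly. No step decreases $U_i$. If the raises are small enough, we stay in $\Omega$ and end at a point $\leq z'$.

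(b) Otherwise $L_i^F(z')\leq U_i(z)$, because the values are totally ordered. Then $i$ is $F$-slack on the box with corners $z$ and $z'$, contrary to (2.4). ∎

LEMMA 2.2. *The label of an $F$-tight node is nonempty and $F$-closed.*

PROOF. By Lemma 2.1(b), $U_i$ is not constant on $\Omega$. Hence $S_i\neq\emptyset$ by (a).

Let $k\neq k'$ lie in the same block of $F$, and suppose that $i$ ignores $k$. Choose a cube $\Omega'\subset\Omega$ of side $t$ such that $\Omega'+\sigma\subset\Omega$, where $\sigma=t(\mathbf 1_{\{k\}}-\mathbf 1_{\{k'\}})$. Let $z,z'\in\Omega'$ satisfy $z_l<z'_l$ for $l\neq k'$. Take $\hat z\in\Omega'$ with $z\ll\hat z$ and $\hat z_l<z'_l$ for $l\neq k'$.

We have $x^F(\hat z)=x^F(\hat z+\sigma)$, and $(\hat z+\sigma)_l<z'_l$ for all $l\neq k$. Therefore

$$U_i(z)<L_i^F(\hat z)=L_i^F(\hat z+\sigma)\leq U_i(\hat z+\sigma)\leq U_i(z').$$

Thus $i$ ignores $k'$ on $\Omega'$, and hence on $\Omega$. ∎

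The next lemma takes the place of the chain rule for functions with no regularity.

LEMMA 2.3. *Let $i$ be an $F$-tight node other than a data node. Let $J$ be the set of its $F$-tight arguments $j$ with $S_j\subset S_i$. Then $S_i=\bigcup_{j\in J}S_j$.*

PROOF. Let $J'$ be the set of the other $F$-tight arguments. Choose a cube $\Omega_1\subset\Omega$ of side $t$ such that $\Omega_1+\sigma\subset\Omega$, where now $\sigma=t\mathbf 1_{H\setminus S_i}$. We first find a box $\Omega'\subset\Omega_1$ such that

$$U_j(z)\leq U_j(z'+\sigma)\qquad\text{for all }z,z'\in\Omega'\text{ and }j\in J'. \tag{2.5}$$

We shrink the box once for each $j\in J'$. Pick $l\in S_j\setminus S_i$. By (2.4), $j$ does not ignore $l$ on the current box. So this box contains points $\zeta,\zeta'$ with $\zeta_n<\zeta'_n$ for $n\neq l$ and $U_j(\zeta')<U_j(\zeta)$. Pass to the nonempty sub-box defined by $z\ll\zeta'$ and $z_n>\zeta_n$ $(n\neq l)$. For $z,z'$ in it we have $z\leq\zeta'$. We also have $\zeta\leq z'+\sigma$, since $\sigma_l=t$. This gives (2.5) for $j$.

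Now let $k\notin\bigcup_{j\in J}S_j$, and let $z,z'\in\Omega'$ satisfy $z_n<z'_n$ for $n\neq k$. Choose $\hat z,\check z\in\Omega'$ with

$$z\ll\hat z,\qquad \check z\ll z',\qquad \hat z_n<\check z_n\quad(n\neq k).$$

Every argument $j$ of $i$ satisfies $L_j^F(\hat z)\leq U_j(\check z+\sigma)$. For an $F$-slack argument this holds by definition. For $j\in J'$ it follows from (2.5), and for $j\in J$ it holds because $j$ ignores $k$. By Lemma 2.1(b), the monotonicity of node $i$, and Lemma 2.1(a), in this order,

$$U_i(z)<L_i^F(\hat z)\leq U_i(\check z+\sigma)\leq U_i(z').$$

Thus $i$ ignores $k$ on $\Omega'$, and $k\notin S_i$ by (2.4). The opposite inclusion holds by the definition of $J$. ∎

LEMMA 2.4. *An $F$-tight maximum node $i$ has an $F$-tight argument with the same label.*

PROOF. Say that an argument $j$ is *dominated* on a box if $L_j^F(z)\leq U_i(z')$ for all $z,z'$ in that box. There is no sub-box of $\Omega$ on which all arguments are dominated, since $i$ would be $F$-slack there. Trying to shrink the box for one argument after another, we therefore reach an argument $j$ and a box $\Omega'$ such that $j$ is dominated on no sub-box of $\Omega'$. As in Lemma 2.1(b), it follows that

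$$U_j(z)\leq U_i(z)<L_j^F(z')\leq U_j(z')\qquad\text{for }z\ll z'\text{ in }\Omega'.$$

In particular $j$ is $F$-tight.

Fix a row $k$, and take $z,\hat z,\check z,z'\in\Omega'$ as in the preceding proof. If $j$ ignores $k$, then
$$U_i(z)<U_j(\hat z)\leq U_j(z')\leq U_i(z').$$
If $i$ ignores $k$, then
$$U_j(z)\leq U_i(z)\leq U_i(\check z)<U_j(z').$$
Hence $S_i=S_j$ by (2.4). ∎

THEOREM 2.1 (*Reduction to the additive reward system*). *Suppose that a deterministic process (2.2) solves (2.1). Then there is a partition process, with no more nonterminal states and no more actions, in which every $F\in\mathcal F$ is the set of actions of a path from $H$ to $\emptyset$. If $\mathcal F$ consists of all partitions, its optimal return is $f(x)$ for every $x$.*

PROOF. For each action $a\in A(s)$ with $B_{e(a)}\subset S_s$, draw an arc from $S_s$ to $S_s\setminus B_{e(a)}$ with reward $x_{e(a)}$. We claim that, if the state $s$ is $F$-tight, there is a path from $S_s$ to $\emptyset$ which uses only elements of $F$ and whose vertices other than $\emptyset$ are labels of nonterminal states.

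We use backward induction. An $F$-tight state $s$ is not a constant node, so it is nonterminal. By Lemma 2.4 it has an $F$-tight action $a$ with $S_a=S_s$. Put $e=e(a)$ and $s'=T(a)$. By Lemma 2.3, one of the following holds:

1. $s'$ is $F$-tight and $S_{s'}=S_s$;
2. $e\in F$ and $S_s=B_e$;
3. $e\in F$, $s'$ is $F$-tight, and $S_s=B_e\cup S_{s'}\neq S_{s'}$.

In case 1 we use the path for $s'$. In case 2 there is an arc to $\emptyset$. In case 3 the union is disjoint, because $S_{s'}$ is $F$-closed and does not contain $B_e$. So the arc given by $a$ leads to $S_{s'}$, and we continue with the path for $s'$. This proves the claim.

Apply the claim to $s_1$, whose label is $H$, for every $F\in\mathcal F$. Each path covers $H$, so it uses all of $F$. The union of these paths is the required process. Since every path from $H$ to $\emptyset$ gives a partition, the last assertion follows. ∎

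COROLLARY 2.1. *For a set partitioning problem, the least number of nonterminal states of a process (2.2) solving it equals the least size of a family $\mathcal S$ of subsets of $H$ with the following property: the blocks of each partition can be ordered so that the union of every nonempty final segment belongs to $\mathcal S$.*

PROOF. Theorem 2.1 produces such a family. Conversely, from such a family we obtain a partition process by taking the corresponding path for each partition. ∎

REMARK 1. The function $f$ entered the construction only through (2.3). The first assertion of the theorem therefore also holds for a process which computes the maximum weight of a packing, or the value of the linear relaxation.

REMARK 2. Infinite precision is not needed. Suppose that a graph is too small for the conclusion of the theorem. Then for some $W$, no real monotone reward system on it returns $f(x)$ for all $x\in\{0,\dots,W\}^E$. Otherwise, take such a system for $W=k!$ for each $k$, and feed it the data $\lfloor k!\,x_e\rfloor$. A nonprincipal ultraproduct of these systems is a process on the same graph which solves (2.1), with $\varphi(t)$ the class of $(k!\,t)_k$. This argument gives no bound on $W$.

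## 3. Stochastic case.

### 3.1. Notation and definitions.

Let $M$ be a nonnegative matrix with $m$ rows and nonzero columns $M_e$ $(e\in E)$, and let

$$P=\{p\in\mathbb R^E:\ p\geq0,\ Mp=b\}$$

be nonempty. Every nonempty bounded polyhedron in standard form can be written in this way. Indeed, boundedness gives a valid equation with strictly positive coefficients, and large multiples of it may be added to the other equations. For a nonempty set $\mathcal V$ of vertices of $P$ put

$$f_{\mathcal V}(x)=\max_{p\in\mathcal V}\langle p,x\rangle,\qquad f_P(x)=\max_{p\in P}\langle p,x\rangle.$$

In this section the data range over $[0,1]^E$ and returns are real.

A *stochastic process* has finitely many states and actions, an initial state $s_1$, and constant returns at its terminal states. Each action $a$ has its own finite set $O(a)$ of *outcomes* $\omega$, with probabilities $q_\omega>0$. Each outcome has a nondecreasing function $g_\omega(x;u)$, whose *arguments* are some of the data $x_e$ and some of the returns $u(s)$. The recurrence is

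$$u(s)=\max_{a\in A(s)}\sum_{\omega\in O(a)}q_\omega\,g_\omega(x;u). \tag{3.1}$$

When each outcome has one datum and one state as its arguments, this has the form of the recurrence (3.7) of [7]. With more arguments it includes minimax recurrences and the finite models of Denardo [6]. We impose the Lipschitz condition of [7], which concerns the future return only.

CONDITION (L). There is $K\geq0$ such that $g_\omega(x;u+\varepsilon\mathbf 1)\leq g_\omega(x;u)+K\varepsilon$ for all $\omega,x,u$ and all $\varepsilon>0$.

We assume that the process is either *finite-stage*, meaning that the dependence among states is acyclic, or *discounted*, meaning that $K<1$. By induction or by contraction, (3.1) then has a unique solution $u(s;x)$, which is nondecreasing in $x$.

### 3.2. Reduction to linear forms.

Suppose that (L) holds and that $u(s_1;x)=f_{\mathcal V}(x)$ on $[0,1]^E$. Let $z$ range over a real cube $(0,\eta)^m$ so small that $y(z)=M^{\mathsf T}z$ lies in $[0,1]^E$. For $p\in\mathcal V$, let $x^p(z)$ agree with $y(z)$ on $\operatorname{supp}p$ and vanish elsewhere. Put

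$$U_s(z)=u(s;y(z)),\qquad L_s^p(z)=u(s;x^p(z)),$$

$$U_\omega(z)=g_\omega\bigl(y(z);(U_s(z))_s\bigr),\qquad L_\omega^p(z)=g_\omega\bigl(x^p(z);(L^p_s(z))_s\bigr).$$

These functions are nondecreasing and finite in number. A real function on an open cube which is nondecreasing in each variable is differentiable almost everywhere (Chabrillac and Crouzeix [5]). Fix a point $z^0$ at which all of them are differentiable.

For a state or outcome $i$, put $w_i=\nabla U_i(z^0)$, and call $i$ *$p$-tight* if $L_i^p(z^0)=U_i(z^0)$. Since $L_i^p\leq U_i$ everywhere, we then have $\nabla L_i^p(z^0)=w_i$ as well.

The initial state is $p$-tight for every $p$, with $w_{s_1}=b$, because $U_{s_1}(z)=L^p_{s_1}(z)=\langle b,z\rangle$. Terminal states are $p$-tight, with $w_s=0$.

LEMMA 3.1. *A $p$-tight nonterminal state $s$ has an action $a(s,p)$ whose outcomes are all $p$-tight and satisfy*

$$w_s=\sum_{\omega\in O(a(s,p))}q_\omega w_\omega. \tag{3.2}$$

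PROOF. Take an action which attains the maximum in (3.1) for the data $x^p(z^0)$. Then

$$L_s^p(z^0)=\sum q_\omega L^p_\omega(z^0)\leq\sum q_\omega U_\omega(z^0)\leq U_s(z^0).$$

Equality holds throughout, so each outcome is $p$-tight. The nonnegative function $U_s-\sum q_\omega U_\omega$ vanishes at $z^0$, and so does its gradient. ∎

LEMMA 3.2. *If $\omega$ is $p$-tight, then*

$$w_\omega=\sum_e\alpha_eM_e+\sum_s\beta_sw_s,\qquad \alpha\geq0,\quad\beta\geq0,\quad\sum_s\beta_s\leq K, \tag{3.3}$$

*where $e$ runs over the data arguments of $\omega$ in $\operatorname{supp}p$, and $s$ over its $p$-tight state arguments.*

PROOF. The vectors of the form on the right of (3.3) make up a polyhedron. Its support function is finite at $h$ exactly when $\langle M_e,h\rangle\leq0$ for all the indicated $e$. It then equals $K\mu$, where $\mu$ is the largest of $0$ and the indicated numbers $\langle w_s,h\rangle$. By separation it suffices to prove $\langle w_\omega,h\rangle\leq K\mu$ for such $h$.

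Let $t\downarrow0$. Every data argument satisfies $x^p_e(z^0+th)\leq y_e(z^0)$. Every state argument satisfies

$$L_s^p(z^0+th)\leq U_s(z^0)+t\mu+o(t).$$

For a $p$-tight state this follows from $\nabla L^p_s(z^0)=w_s$. For any other state it follows from $L_s^p(z^0)<U_s(z^0)$ and continuity at $z^0$. Monotonicity and (L) now give

$$L_\omega^p(z^0+th)\leq U_\omega(z^0)+Kt\mu+o(t).$$

The left side is $U_\omega(z^0)+t\langle w_\omega,h\rangle+o(t)$, and the inequality follows. ∎

THEOREM 3.1 (*Reduction to linear forms*). *Let a finite-stage or discounted process (3.1) satisfy Condition* (L) *and have optimal return $f_{\mathcal V}$ on $[0,1]^E$. Then we can delete some states and actions, set the terminal returns to $0$, and replace each remaining $g_\omega$ by a maximum of linear forms*

$$\sum_e\alpha_ex_e+\sum_s\beta_su(s),\qquad\alpha\geq0,\quad\beta\geq0,\quad\sum_s\beta_s\leq K, \tag{3.4}$$

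*in its own arguments, so that the new optimal return $u'$ satisfies*

$$f_{\mathcal V}(x)\leq u'(s_1;x)\leq f_P(x)\qquad\text{for all }x\in\mathbb R^E.$$

*A function with $k$ arguments needs at most $\binom{k}{\lfloor k/2\rfloor}$ forms. In particular, if the given process computes the value $f_P$ of the linear program, so does the new one.*

PROOF. Keep the states which are $p$-tight for some $p\in\mathcal V$, and keep the actions $a(s,p)$. Let $\omega$ be an outcome of a kept action. Call a set of its arguments *sufficient* if it consists of data and kept states, and $w_\omega$ has a representation (3.3) using only these. Sufficient sets exist by Lemmas 3.1 and 3.2.

For each minimal sufficient set choose one representation, and take the form (3.4) with the same coefficients. Replace $g_\omega$ by the maximum of these forms. The minimal sets form an antichain, so Sperner's theorem bounds their number. The new process is again finite-stage or discounted. Its solution $u'$ is thus unique and nondecreasing in $x\in\mathbb R^E$.

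Let $z\in\mathbb R^m$ be arbitrary. On substituting $x=M^{\mathsf T}z$ and $u(s)=\langle w_s,z\rangle$, every form chosen for $\omega$ takes the value $\langle w_\omega,z\rangle$. By (3.2) this $u$ solves the new recurrence. Hence $u'(s_1;M^{\mathsf T}z)=\langle b,z\rangle$. By monotonicity and linear programming duality,

$$u'(s_1;x)\leq\min\{\langle b,z\rangle:\ M^{\mathsf T}z\geq x\}=f_P(x).$$

For the other inequality fix $x$ and $p\in\mathcal V$. Since $p$ is a vertex, the columns in its support are linearly independent. So there is $z$ with $\langle M_e,z\rangle=x_e$ on $\operatorname{supp}p$, and then $\langle b,z\rangle=\langle p,x\rangle$.

At each $p$-tight nonterminal state use the action $a(s,p)$. By Lemma 3.2, each of its outcomes has a chosen form involving only data in $\operatorname{supp}p$ and $p$-tight states. Let $\beta^\omega$ denote its coefficients on states, and put $\Delta_s=\langle w_s,z\rangle-u'(s;x)$. From (3.2) and (3.3) we get

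$$\Delta_s\leq\sum_\omega q_\omega\sum_{s'\ p\text{-tight}}\beta^\omega_{s'}\Delta_{s'}$$

at every $p$-tight nonterminal state, while $\Delta_s=0$ at terminal states. In the finite-stage case, induction gives $\Delta_s\leq0$ for all $p$-tight $s$. In the discounted case the same follows from $\max\Delta_s^+\leq K\max\Delta_s^+$. Thus $u'(s_1;x)\geq\langle p,x\rangle$. ∎

By a *stopping action* we mean an action which pays a nonnegative multiple of one datum and ends the process.

COROLLARY 3.1. *In Theorem 3.1, suppose that each outcome has one datum and one state as its arguments. Then each remaining $g_\omega$ can be taken in the recursive additive form*

$$g_\omega(r;c)=\alpha_\omega r+\beta_\omega c,\qquad\alpha_\omega\geq0,\quad0\leq\beta_\omega\leq K,$$

*after adding at most one stopping action per outcome. If every original $g_\omega$ is strictly increasing in $c$, no stopping action is needed.*

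PROOF. Let the arguments be $e$ and $s'$. More than one form occurs only when the minimal sufficient sets are $\{e\}$ and $\{s'\}$. In that case $w_\omega=\alpha M_e=\beta w_{s'}\neq0$, and the new function is $\max(\alpha x_e,\beta u(s'))$.

Give the nonterminal state $s'$ a stopping action which pays $(\alpha/\beta)x_e$. At $x=M^{\mathsf T}z$ it pays $\langle w_{s'},z\rangle$, so both inequalities of the theorem persist. Now $\beta u'(s')\geq\alpha x_e$, and the form $\alpha x_e$ can be dropped without changing the solution.

If $g_\omega$ is strictly increasing in $c$, then $s'$ is $p$-tight whenever $\omega$ is. The form $\beta u(s')$ then serves for every $p$ in the proof of the theorem. ∎

REMARK 3. The standard form is a real restriction. For spanning trees of a complete graph, the only valid equation fixes the number of edges, and the trees are not vertices of the resulting simplex. The theorem does not apply, in agreement with the speed-up found in [15]. We do not know whether Condition (L) can be removed from the finite-stage case.

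## 4. Nonserial case.

We return to problem (2.1) and assume no regularity. Consider a scheme solving (2.1) in which every node other than a maximum node has at most two arguments. A *binary node* is a node with two arguments which is not a maximum node. Let $N$ be the number of binary nodes, so that maxima and unary operations are free. This includes all circuits with monotone binary real gates. It also includes finite-stage recurrences (3.1) with one datum and one state per outcome, once expectations are written as successive sums.

Call a binary node an *$F$-join* if it and both its arguments are $F$-tight, and its label is the union of their labels and differs from each of them.

LEMMA 4.1. *The label of an $F$-tight node is a block of $F$ or the label of an $F$-join.*

PROOF. Take the earliest $F$-tight node with the given label. If it is a data node, the label is a block. Otherwise, since none of its $F$-tight arguments has the same label, it is not a maximum node by Lemma 2.4. By Lemmas 2.2 and 2.3 it is an $F$-join. ∎

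A binary node with arguments $j,j'$ *splits* a set $T\subset H$ into the three parts

$$T\cap S_j,\qquad (T\cap S_{j'})\setminus S_j,\qquad T\setminus(S_j\cup S_{j'}).$$

The next two statements adapt the balanced decomposition of Hyafil [13].

LEMMA 4.2. *If $T$ is a union of $t\geq2$ blocks of $F$, then some $F$-join splits it into $F$-closed parts with at most $t/2$ blocks each.*

PROOF. Among the labels of $F$-tight nodes which contain more than $t/2$ blocks of $T$, take a minimal one. It exists because $H$ is such a label. It is not a single block, so it is the label of an $F$-join. The first two parts for this join have at most $t/2$ blocks by minimality, and the third has fewer than $t/2$. All three are $F$-closed by Lemma 2.2. ∎

THEOREM 4.1. *Suppose that a scheme as above, with $N$ binary nodes, solves a set partitioning problem whose largest partition has $n\geq2$ blocks. Then the problem is solved by a scheme which uses only maxima and at most $(3N)^{\log_2n}$ additions.*

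PROOF. Put $R=\lfloor\log_2n\rfloor$ and $\mathcal T_0=\{H\}$. Let $\mathcal T_{r+1}$ consist of all parts into which binary nodes split members of $\mathcal T_r$. Then $|\mathcal T_r|\leq(3N)^r$.

Put $u_r(\emptyset)=0$. For nonempty $T\in\mathcal T_r$, let $u_r(T)$ be the maximum of the following terms: the data $x_e$ with $B_e=T$; and, if $r<R$, for each binary node the sum of $u_{r+1}$ over the three parts of $T$. An empty maximum is $-\infty$, and terms containing it are discarded.

Every finite value $u_r(T)$ is the weight of a partition of $T$, so $u_0(H)\leq f$. By Lemma 4.2 and downward induction on $r$, if $T\in\mathcal T_r$ is a union of at most $n/2^r$ blocks of $F$, then $u_r(T)$ is at least their weight. Hence $u_0(H)=f$. The number of additions is at most $\sum_{r<R}2N(3N)^r\leq(3N)^R$. ∎

We do not know whether this loss can be made polynomial. For the basic problem of nonserial DP [3], however, the labels give a nearly exact answer. Let $G$ be a simple graph without isolated vertices, let $D\geq2$, and put

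$$f_G(x)=\max_{\xi:V(G)\to\{1,\dots,D\}}\ \sum_{vv'\in E(G)}x_{vv'}(\xi_v,\xi_{v'}),$$

where the entries of the tables $x_{vv'}$ are the data.

THEOREM 4.2. *If $G$ has treewidth $\tau\geq2$, then every scheme as above which computes $f_G$ has at least $D^{\tau+1}$ binary nodes. On the other hand, maxima and $(|E(G)|-1)D^{\tau+1}$ additions suffice.*

PROOF. The upper bound is the usual elimination of variables. It performs $|E(G)|-1$ additions of tables, each over at most $\tau+1$ variables.

For the lower bound we write the problem in the form (2.1). Take one row for each edge, and one row $(v,\epsilon,\epsilon',d)$ for each vertex $v$, ordered pair $\epsilon\neq\epsilon'$ of edges at $v$, and value $d$. The block of an entry in the table of $\epsilon$ contains the row $\epsilon$. For each end $v$ of $\epsilon$, to which the entry gives the value $d_v$, it also contains the rows $(v,\epsilon,\epsilon',d_v)$ and $(v,\epsilon',\epsilon,d)$, for all $\epsilon'\neq\epsilon$ at $v$ and all $d\neq d_v$. The partitions are then exactly the sets $F_\xi$ of entries selected by the assignments $\xi$.

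For a set $Y$ of edges, let $V(Y)$ be the set of their ends, and let $\partial Y=V(Y)\cap V(E(G)\setminus Y)$. Let $Y_i$ be the set of edges whose rows lie in $S_i$. If $S_i$ is $F_\xi$-closed, it determines $\xi$ on $\partial Y_i$. Indeed, for edges $\epsilon\in Y_i$ and $\epsilon'\notin Y_i$ at $v$, the row $(v,\epsilon,\epsilon',d)$ lies in $S_i$ exactly when $d=\xi_v$.

By the theorem of Seymour and Thomas [23], $G$ has a bramble of order $\tau+1$. This is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge, such that no set of at most $\tau$ vertices meets them all. Call $Y$ *large* if $V(Y)$ meets every member. The whole edge set is large. A single edge is not, because $\tau\geq2$.

Fix $\xi$. Among the $F_\xi$-tight nodes with large $Y_i$, choose one with minimal label. By Lemma 4.1 we may take it to be an $F_\xi$-join. Its arguments $j,j'$ have $Y_j\cup Y_{j'}$ large, while neither $Y_j$ nor $Y_{j'}$ is large. We claim that

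$$|\partial Y_j\cup\partial Y_{j'}|\geq\tau+1. \tag{4.1}$$

Otherwise some member $C$ of the bramble avoids this set. Since the union is large, $C$ meets, say, $V(Y_j)$. As $C$ is connected and avoids $\partial Y_j$, every edge incident with $C$ lies in $Y_j$. Thus $V(Y_j)$ contains $C$ and all its neighbours, and so meets every member of the bramble. This contradiction proves (4.1).

So every $\xi$ has an $F_\xi$-join satisfying (4.1). The labels of its arguments determine at least $\tau+1$ coordinates of $\xi$. One binary node therefore serves at most a fraction $D^{-(\tau+1)}$ of the assignments. ∎

For a fixed graph and monotone arithmetic circuits, the order $D^{\tau+1}$ was found by Komarath, Pandey and Rahul [18]. Theorem 4.2 allows all monotone binary operations, and its lower bound has no constant depending on the graph.

## 5. Examples.

EXAMPLE 1 (*Assignment*). Let the rows be $n\geq2$ workers and $n$ jobs, and let the blocks be the worker–job pairs. The partitions are the permutations.

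In a partition process, a state with $k$ workers and $k$ jobs can serve at most a fraction $1/\binom nk$ of the permutations. An action at that state can serve at most a fraction $1/(k\binom nk)$. Summing over $k$ and using Theorem 2.1, we find that every process (2.2) for this problem has at least

$$2^n-1\ \text{ nonterminal states}\qquad\text{and}\qquad n2^{n-1}\ \text{ actions}.$$

The usual recurrence over sets of remaining jobs attains both numbers.

For the schemes of Section 4, apply Lemma 4.2 with $T=H$ and count as in [14]. A split into parts with $n_1,n_2,n_3\leq n/2$ blocks serves at most $n_1!\,n_2!\,n_3!\leq\lceil n/2\rceil!\,\lfloor n/2\rfloor!$ permutations. Hence $N\geq\binom n{\lfloor n/2\rfloor}$.

EXAMPLE 2 (*Asymmetric travelling salesman*). Keep the rows of Example 1, and let $\mathcal F$ consist of the $(n-1)!$ cyclic permutations. Consider a split whose largest part has $n_1$ blocks. Once a tour is specified on the other parts, it remains to join $n_1$ paths into a cycle, which can be done in $(n_1-1)!$ ways. The split thus serves at most a fraction $(n/n_1)\prod_in_i!/n!$ of the tours.

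For two parts $n/n_1\leq2$, and for three parts $n/n_1\leq3$. So the maximum weight of a tour requires at least $2^{n-1}$ nonterminal states in (2.2), and at least $\frac13\binom n{\lfloor n/2\rfloor}$ binary nodes in Section 4. The recurrence of Bellman [2] and of Held and Karp [10] is therefore optimal in both models up to a factor polynomial in $n$.

EXAMPLE 3 (*Allocation of several resources*). Furukawa and Iwamoto [7, §5.1] handle several constraints by a state with one coordinate for each. We show that exponential growth in their number cannot be avoided by a reward system satisfying (L), and we determine the exponent up to an additive constant.

There are $2n$ activities and $r$ resources, with $n$ units of each. Activity $k$ receives a bundle $\xi_k\in\{0,1\}^r$ and earns $x(k,\xi_k)$, and all units must be used. In the notation of Section 3, the column of $(k,\xi)$ is $(\mathbf 1_{\{k\}},\xi)$. Each feasible allocation is a vertex of $P$, since its columns are independent. We claim that, for fixed $r$, *the least number of states of a real deterministic process (2.2) which satisfies* (L) *and returns the optimal value for all real data in the unit cube lies between $(n/4)^{r/2}$ and $O(n^{r/2+2})$.*

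Fix an allocation $p$. By Lemmas 3.1 and 3.2 and backward induction, every $p$-tight state has

$$w_s=\sum_k\lambda_k(\mathbf 1_{\{k\}},\xi_k),\qquad\lambda\geq0.$$

At $s_1$ all $2n$ coefficients are positive. In a step $w_s=\alpha M_e+\beta w_{s'}$ with $\beta>0$, the number of positive coefficients drops by at most one. If $\beta=0$, this number is already at most one. Hence some $p$-tight state has exactly $n$ positive coefficients, say on the set $I$.

The vector $w_s$ determines $\lambda$ and $\sum_{k\in I}\lambda_k\xi_k$. For each resource, the subsets of $I$ with the prescribed $\lambda$-weight form an antichain. In a uniformly random allocation, the resources go to independent uniform $n$-subsets of the activities. By Sperner's theorem, each resource meets its condition with probability at most

$$\binom n{\lfloor n/2\rfloor}^2\Big/\binom{2n}n\leq\frac2{\sqrt n}.$$

This gives the lower bound.

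For the upper bound we order the activities at random, a device used for knapsack problems in [9]. Fix an allocation and a resource. The running difference between the numbers of activities which do and do not receive it is a random bridge of length $2n$. By the reflection principle it reaches $\pm h$ with probability at most $2e^{-h^2/(2n)}$.

With $h=\lceil\sqrt{2n\ln(4r)}\,\rceil$, all $r$ bridges stay within $\pm h$ with probability at least $1/2$. There are at most $2^{2nr}$ allocations, so some list of $2nr+1$ orders contains a suitable order for each of them. Run the usual additive recurrence within these bounds for each order, with a common initial state. This uses $O(n^2h^r)=O(n^{r/2+2})$ states.
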